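# From Best Responses to Unrestricted-Restricted Games: A Black-Box Reduction for Replayable Samples

Claude

*Autonomous unpublished manuscript*

## Abstract

Efficient PSRO replaces the best response to a fixed meta-strategy by the solution of an *unrestricted-restricted* (URR) game, in which one mixed policy must do well against each of $k$ opponents. We study how much extra data this requires. We assume that payoffs lie in $[0,1]$ and that samples are *replayable*, so that any policy can be scored on a stored sample.

Take any best-response learner that is proper and that, on every sampling distribution, has expected error at most a small constant times $\varepsilon/\log(1/\varepsilon)$ after $m$ samples. We turn it, as a black box, into an $\varepsilon$-accurate URR solver that draws $\tilde O(m+k/\varepsilon^2)$ samples in expectation. Neither uniform convergence nor a no-regret property is needed. The bound extends to improper learners with a high-confidence guarantee, which gives multi-distribution learning bounds for partial concept classes and for infinite label sets. For general improper distribution-free learners we prove $\tilde O(m/\varepsilon+k/\varepsilon^2)$ and show that some polynomial overhead is unavoidable. With bandit feedback instead of replay, the overhead can be $\Omega(1/\varepsilon^2)$.

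## 1 Introduction

Policy Space Response Oracles (PSRO) [1] grow a population by training best responses to mixtures of opponents. Zhou et al. [2] propose Efficient PSRO (EPSRO), which trains the response and the opponent's meta-strategy together. Each epoch then solves a URR game, an object that goes back to [3]. The hope is that this joint training gives a more robust policy for about the price of one ordinary response. The analysis in [2] supports this when the responding learner behaves like multiplicative weights over a finite policy set.

An arbitrary learner meets two obstacles. The first is **adaptivity**. The meta-strategy depends on earlier responses, so the learner's guarantee does not apply to reused data. Retraining on fresh data avoids the problem, but multiplies the cost by about $\log k/\varepsilon^2$. The second is **coverage**. A buffer collected for one meta-strategy holds too few samples of the opponents that a later one emphasizes, and preparing for all meta-strategies multiplies the cost by $k$.

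In learning theory the same task is called multi-distribution learning. Its sample complexity for VC classes was an open problem [7], settled by Zhang et al. [8] and, up to a subpolynomial factor, by Peng [9]. Their methods rely on uniform convergence over the class. Learnability does not imply uniform convergence [10], so these results do not say whether the ability to learn a best response is enough.

We show that it is enough, for bounded payoffs, replayable samples and proper distribution-free learners (Theorem 3.8). The key observation is that the existence of such a learner limits how far the empirical optimum can exceed the true one. This lets bagging reduce the failure probability exponentially at an additive cost in samples, which removes the adaptivity obstacle. For coverage, we give a warm-started solver that keeps replacing the worst member of a team of policies. One buffer of polylogarithmic relative size serves all of its meta-strategies, even when the learner is improper.

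The table lists the results. Here $m$ is the cost of one best response, at the accuracy given in each theorem.

| Feedback and learner | Expected samples for one URR game | Result |
|---|---|---|
| Replay; proper, distribution-free | $\tilde O(m+k/\varepsilon^2)$ | Theorem 3.8(a) |
| Replay; reliable (Definition 3.1) | $\tilde O(m+k/\varepsilon^2)$ | Theorem 3.5 |
| Replay; improper, distribution-free | $\tilde O(m/\varepsilon+k/\varepsilon^2)$, and $\tilde O(m+k/\varepsilon^2)$ can fail | Theorems 3.8(b), 4.3 |
| Bandit; exact | can be $\Omega(m/\varepsilon^2)$ | Theorem 4.2 |

## 2 Preliminaries

**Replayable Games.** There is a set $Z$ of *scenarios*, a policy set $\Pi$, a possibly larger set $\Pi^+\supseteq\Pi$ of playable policies, and a known payoff $u:\Pi^+\times Z\to[0,1]$. For example, a scenario may fix the opponent's pure plan and all chance outcomes, as in [4]. We extend $u$ linearly to finitely supported mixed policies and to distributions $D$ on $Z$. The best-response value is
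$$V(D)=\sup_{\pi\in\Pi}u(\pi,D).$$
All maps that appear are assumed measurable. We count the scenarios drawn. Scoring a policy on a stored scenario costs no further sample.

**Best-Response Learners.** An *$(m,r)$-learner* is a possibly randomized map $A$ from $Z^m$ to mixed policies such that
$$\mathbb E_{S\sim D^m}\,u(A(S),D)\ \ge\ V(D)-r\qquad\text{for every distribution $D$ on $Z$.}$$
It is *proper* if it always returns a mixture of policies in $\Pi$. This is automatic when $\Pi$ is the player's whole policy set.

**URR Games.** The restricted player has $k$ policies, which induce unknown distributions $D_1,\dots,D_k$ on $Z$. An algorithm may repeatedly choose $j$ and draw a scenario from $D_j$. For a meta-strategy $\sigma$ in the simplex $\Delta_k$, write $D_\sigma=\sum_j\sigma(j)D_j$ and $u(p,\sigma)=u(p,D_\sigma)$. The value of the game is
$$v^*=\min_{\sigma\in\Delta_k}V(D_\sigma).$$
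A mixed policy $p$ is an *$\varepsilon$-solution* if $\min_j u(p,D_j)\ge v^*-\varepsilon$.

Throughout, $\varepsilon,\delta\in(0,1/2)$, $\Lambda=\log\frac{2k}{\varepsilon\delta}$ and $\alpha=\varepsilon/50$. The symbols $c_0,c_1,C_0,C_1,C_2$ denote positive absolute constants, and $\tilde O$ hides polylogarithmic factors.

## 3 ReplayURR: A Black-Box URR Solver

We first assume a learner that fails very rarely. Section 3.1 makes its data reusable, and Section 3.2 solves the game with it. Section 3.3 builds such a learner from an ordinary one.

### 3.1 Modeling the Oracle as a Replay Buffer

**Definition 3.1.** A learner is *reliable at size $n$* if $n\ge C_0k\Lambda/\varepsilon^2$ and the following holds for every $\sigma\in\Delta_k$. Given $n$ independent scenarios from $D_\sigma$, it returns $p$ with $u(p,\sigma)\ge V(D_\sigma)-\varepsilon/100$, except with probability at most $\delta(n+1)^{-3k}$.

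Give each opponent $j$ a *training tape* and a *test tape* of independent draws from $D_j$. An entry is drawn only when it is first read.

For a count vector $c\in\mathbb Z_{\ge0}^k$ with sum $n$, collect the first $c_j$ entries of each training tape $j$, shuffle them, and run the learner. Call the result $\pi_c$. Each $c$ has its own independent coins, and $\pi_c$ is computed only when needed.

Round each $\sigma$ to a count vector $c(\sigma)$ with $|c(\sigma)_j-n\sigma(j)|<1$ for all $j$. Let $\hat u_\sigma(p)$ be the average payoff of $p$ on the $n$ scenarios formed by the first $c(\sigma)_j$ entries of each test tape $j$.

**Lemma 3.2 (Reusable Responses).** *Suppose the learner is reliable at size $n$. With probability at least $1-\delta/(2k)$, for all $\sigma\in\Delta_k$ and all mixtures $p$ of the policies $\pi_c$,*
$$u(\pi_{c(\sigma)},\sigma)\ge v^*-\alpha,\qquad |\hat u_\sigma(p)-u(p,\sigma)|\le\alpha. \tag{1}$$
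(See Appendix A.1.)

Serving meta-strategies $\sigma_0,\dots,\sigma_T$ reads at most
$$2n\sum_{j=1}^k\max_{t\le T}\sigma_t(j)+2k \tag{2}$$
tape entries. We therefore need a solver for which this sum of maxima is small.

### 3.2 Solving URR Games

The solver keeps a *team* of $M$ policies, with repetitions allowed, and plays their uniform mixture. It also keeps a *pool* of all policies considered so far. Each round draws one fresh scenario per opponent to update the team's scores.

**Algorithm 1: Halve$(p,\theta)$**

1. Set $\eta=\theta/16$ and $M=\lceil C_1\Lambda/\theta^2\rceil$. Fill all $M$ team slots with $p$, and let the pool be $\{p\}$.
2. For each $j$, let $S_0(j)$ be the total payoff of $p$ on $M$ fresh scenarios from $D_j$.
3. For $t=0,1,2,\dots$:
   - Set $\sigma_t(j)\propto e^{-\eta S_t(j)}$, and add $\pi_{c(\sigma_t)}$ to the pool.
   - Let $b_t$ maximize $\hat u_{\sigma_t}$ over the pool, and let $a_t$ minimize it over the team. Set $\gamma_t=\hat u_{\sigma_t}(b_t)-\hat u_{\sigma_t}(a_t)$.
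   - If $\gamma_t\le\theta/4$ or $\sum_{s<t}\gamma_s\ge4\theta M$, set $T=t$ and return the team's uniform mixture.
   - Otherwise replace one copy of $a_t$ by $b_t$. For each $j$, draw a fresh $z\sim D_j$ and set $S_{t+1}(j)=S_t(j)+u(b_t,z)-u(a_t,z)$.

The next two statements are conditional on tapes and coins that satisfy (1). They assume that $\varepsilon/2<\theta\le1/2$ and that $p$ is a mixture of the policies $\pi_c$.

**Lemma 3.3 (Error Halving).** *Algorithm 1 stops with $T\le16M$. If $p$ is a $2\theta$-solution, then the output is a $\theta$-solution with probability at least $1-\varepsilon\delta/100$.* (See Appendix A.2.)

**Theorem 3.4 (Coverage).** *The meta-strategies of Algorithm 1 satisfy*
$$\mathbb E\sum_{j=1}^k\max_{t\le T}\sigma_t(j)=O(\Lambda\log^2M).$$
(See Appendix A.3.)

The proof shows that the meta-strategy can move far only when the gaps $\gamma_t$ are large. The stopping rule bounds their sum.

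**Warm-Start Learning.** This bound on the gaps leaves room to improve the policy by about $\theta$, so we work in stages. **ReplayURR** starts from $p=\pi_{c(\sigma)}$ with $\sigma$ uniform. It sets $p\leftarrow\text{Halve}(p,\theta)$ for $\theta=\frac12,\frac14,\dots$, and ends after the first stage with $\theta\le\varepsilon$.

**Theorem 3.5 (Reduction to a Reliable Learner).** *Given a learner that is reliable at size $n$, proper or not, ReplayURR returns an $\varepsilon$-solution with probability at least $1-\delta$. It calls the learner $O(\Lambda/\varepsilon^2)$ times and draws $O(\Lambda^4n)$ scenarios in expectation.* (See Appendix A.4.)

### 3.3 Making a Learner Reliable

Reliability asks for a failure probability that is exponentially small in $k$. Independent repetition would multiply the sample size by about $k$. To avoid this, we first bound the optimism of the empirical optimum. Let $\hat D_N$ be the empirical distribution of $N$ independent draws from $D$.

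**Lemma 3.6 (Bounded Optimism).** *If a proper $(m,r)$-learner exists, with $0<r\le1$, then for every $D$ and every $N\ge2m$,*
$$\mathbb E\,V(\hat D_N)-V(D)\le r\,(\log_2(1/r)+2).$$
(See Appendix A.5.)

The lemma concerns only the optimal value. An empirical maximizer may still generalize badly.

Define $\mathrm{Bag}_n(A)$ as follows. Given $n$ scenarios, resample $m$ of them with replacement and run $A$. Do this $n$ times independently, and return the uniform mixture of the outputs.

**Theorem 3.7 (Confidence at Additive Cost).** *Let $A$ be an $(m,r)$-learner with $0<r\le1$, and let $t>0$. Let $p$ be the output of $\mathrm{Bag}_n(A)$ on $n$ independent draws from any $D$. Each of the following holds with probability at least $1-4e^{-nt^2/2}$.*

*(a) If $A$ is proper and $n\ge4m$ is even, then $V(D)-u(p,D)\le r(\log_2(1/r)+4)+4t$.*

*(b) In general, $V(D)-u(p,D)\le r+m/n+3t$.*

(See Appendix A.6.)

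Running ReplayURR with the bagged learner gives the main result.

**Theorem 3.8 (Sample Complexity of URR Games).** *Let $A$ be an $(m,r)$-learner for a replayable game. In each of the following cases, an $\varepsilon$-solution against any $k$ opponents can be found with probability at least $1-\delta$.*

*(a) If $A$ is proper and $r\le c_0\varepsilon/\log(1/\varepsilon)$, the expected number of scenarios is*
$$O\!\left(\Lambda^4m+\Lambda^5k/\varepsilon^2\right).$$

*(b) If $r\le c_0\varepsilon$ and $A$ is possibly improper, it is $O(\Lambda^4m/\varepsilon+\Lambda^5k/\varepsilon^2)$.*

*The algorithm uses $A$ as a black box and makes $\mathrm{poly}(m,k,1/\varepsilon,\log(1/\delta))$ calls to it.* (See Appendix A.7.)

Both terms in (a) are needed in general. The case $k=1$ is best-response learning, and $\Omega(k/\varepsilon^2)$ samples can be necessary even for finite classes [6].

## 4 Applications and Limits

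### 4.1 Classification without Uniform Convergence

Let a scenario be a labeled example, and let the payoff indicate a correct prediction. Two improper learners have the following excess errors with probability $1-\beta$, on every distribution:

- $\tilde O\big(\sqrt{(d+\log(1/\beta))/n}\big)$ for partial concept classes of VC dimension $d$, where an undefined prediction counts as wrong [11];
- $\tilde O\big(\sqrt{(d^{3/2}+\log(1/\beta))/n}\big)$ for multiclass classes of DS dimension $d$, with any label set [12].

Taking $\beta=\delta(n+1)^{-3k}$ and applying Theorem 3.5 gives the following.

**Corollary 4.1.** *Agnostic learning over $k$ distributions, by a randomized classifier, takes $\tilde O((d+k)/\varepsilon^2)$ expected samples for partial concept classes of VC dimension $d$. It takes $\tilde O((d^{3/2}+k)/\varepsilon^2)$ for multiclass classes of DS dimension $d$.*

### 4.2 Bandit Feedback

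Suppose instead that an episode reveals only the payoff of the chosen policy against the chosen opponent. Then even a learner that never fails does not give a cheap URR solver.

**Theorem 4.2.** *For every large even $k$ and every $m\ge k$, there are a family of finite games and $\varepsilon=\Theta(k^{-1/2})$ with these properties.*

1. *An exact best response to any given meta-strategy can be found in $m$ bandit episodes.*
2. *Finding an $\varepsilon$-solution with probability $1/2$ takes $\Omega(km)=\Omega(m/\varepsilon^2)$ expected episodes in the worst case.*

(See Appendix A.8.)

### 4.3 Improper Learners

Properness cannot be dropped from Theorem 3.8(a), whatever algorithm is used.

**Theorem 4.3.** *For every large even $k$, there are a finite replayable game with $\Pi\subsetneq\Pi^+$ and $\varepsilon=\Theta(1/k)$ with these properties.*

1. *There is an $(m,\varepsilon^2)$-learner with $m=O(k^4\log k)$. In particular, $m+k/\varepsilon^2=O(k^4\log k)$.*
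2. *Finding an $\varepsilon$-solution over $\Pi^+$ with probability $1/2$ takes $\Omega(k^{4+1/6})$ expected scenarios for some $k$ opponents.*

(See Appendix A.9.)

## 5 Related Work

URR games were used for poker by Zinkevich et al. [3]. They were combined with no-regret meta-strategy updates in EPSRO [2] and in Anytime PSRO [5]. Running multiplicative weights against a best-response oracle is classical [13]. With fresh data for every call it uses $O((m+k)\log k/\varepsilon^2)$ samples. We know of no earlier reduction with polylogarithmic overhead for arbitrary proper agnostic learners.

Multi-distribution learning began with the realizable model of Blum et al. [14]. Haghtalab et al. [6] treat agnostic problems through online learning. The closest work is Zhang et al. [8], who obtain $\tilde O((d+k)/\varepsilon^2)$ for VC classes and extend the bound to Rademacher classes. Sizing a buffer by the running maxima of the weights, and taking a union bound over weights, are their ideas. They bound the sum of maxima for multiplicative weights played against empirical risk minimization in a fixed class. Theorem 3.4 is an analogue for different dynamics, and it allows responses that outperform the class. The replacement step is a form of pairwise Frank–Wolfe [15], and the maximal inequality adapts the Rademacher–Menshov argument.

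Bagging is due to Breiman [16], and Larsen [17] proved it optimal for realizable binary classification. Shalev-Shwartz et al. [10] run a learner on an empirical distribution to show that the empirical optimum converges, with a polynomial loss in sample size. Lemma 3.6 iterates a diluted version of their argument and loses only a logarithm in the error. Additive confidence bounds without uniform convergence were obtained from leave-one-out guarantees in [18, 19]. Theorem 3.7(b) is in that spirit, while part (a) avoids the $m/n$ term for proper learners. Both of our lower bounds use the known fact that random games need large supports [20].

## 6 Conclusions

With bounded payoffs and replayable samples, any proper distribution-free best-response learner solves a URR game with polylogarithmic overhead in samples. This requires the learner to be more accurate by a logarithmic factor, and adds $\tilde O(1/\varepsilon^2)$ samples per opponent. Overheads can be polynomial for improper learners and under bandit feedback.

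The results concern one URR game. They do not bound the number of EPSRO epochs, and they do not justify reusing a buffer against later opponents that were trained on it. The exact overhead for improper learners also remains open.

## Appendix A: Proofs

### A.1 A Proof of Lemma 3.2

There are at most $(n+1)^k$ count vectors. Fix one, $c$, and generate $n$ draws from $D_{c/n}$ by first drawing their opponent indices. The most likely vector of index counts is $c$, so it occurs with probability at least $(n+1)^{-k}$. Conditional on that event, the sample has the law of the input used for $\pi_c$. Hence
$$\Pr\big[u(\pi_c,c/n)<v^*-\alpha/2\big]\le\delta(n+1)^{-2k}.$$
The union over $c$ has probability at most $\delta(n+1)^{-k}\le\delta/(4k)$.

The test tapes are independent of all the $\pi_c$. Apply Hoeffding's inequality to each pair $(c,c')$. The test average of $\pi_c$ with counts $c'$ is then within $\alpha/2$ of $u(\pi_c,c'/n)$ for all pairs, except with probability $2(n+1)^{2k}e^{-n\alpha^2/2}$. This is at most $\delta/(4k)$ when $C_0$ is large. The estimate extends to mixtures by linearity.

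Finally, rounding $\sigma$ changes any payoff by at most $k/n\le\alpha/2$. This gives (1). ∎

### A.2 A Proof of Lemma 3.3

**Stopping.** The team is contained in the pool, so $0\le\gamma_t\le1$. Every round before $T$ has $\gamma_t>\theta/4$, which gives $T\le16M$. Also $\sum_{t\le T}\gamma_t\le4\theta M+2$ and $\alpha\le\theta/25$. For large $C_1$ we therefore have
$$\sum_{t=0}^T(\gamma_t+2\alpha)\le6\theta M,\qquad \frac{\log k}{\eta}\le\frac{\theta M}{8}. \tag{3}$$

**Noise.** Let $X_t(j)$ be the sum of $u(\pi,D_j)$ over the team at the start of round $t$. Define
$$N_t=S_t-X_t,\qquad Y_t=\sum_{s<t}\langle\sigma_s,N_{s+1}-N_s\rangle,$$
and freeze all processes at time $T$. Each $N_0(j)$ is a sum of $M$ independent centered terms of range at most one. The later increments of $N_t(j)$ and of $Y_t$ are martingale differences of conditional range at most two.

Put $B=\max_t\max(\|N_t\|_\infty,|Y_t|)$. The maximal Azuma–Hoeffding inequality gives
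$$\Pr[B>\theta M/8]\le2(k+1)e^{-\theta^2M/2080}\le\varepsilon\delta/100. \tag{4}$$
Since $B\le33M$ always, it follows that $\mathbb EB\le\theta M$.

**Potential.** Let $\Phi_t=-\eta^{-1}\log\sum_je^{-\eta S_t(j)}$, so that $\sigma_t(j)=e^{\eta(\Phi_t-S_t(j))}$. The entropy of $\sigma_t$ is at most $\log k$. By (3),
$$\Phi_t\le\min_jS_t(j)\le\langle\sigma_t,S_t\rangle\le\Phi_t+\theta M/8. \tag{5}$$

For $t<T$, let $d_t=S_{t+1}-S_t\in[-1,1]^k$. By Hoeffding's lemma and Jensen's inequality, $\Phi_{t+1}-\Phi_t$ lies between $\langle\sigma_t,d_t\rangle-\eta/2$ and $\langle\sigma_t,d_t\rangle$. Moreover,
$$\langle\sigma_t,d_t\rangle=u(b_t,\sigma_t)-u(a_t,\sigma_t)+Y_{t+1}-Y_t.$$
Using (1), we obtain
$$\gamma_t-2\alpha-\eta/2\ \le\ (\Phi_{t+1}-\Phi_t)-(Y_{t+1}-Y_t)\ \le\ \gamma_t+2\alpha. \tag{6}$$

**Correctness.** Assume that $B\le\theta M/8$ and that $p$ is a $2\theta$-solution.

Suppose first that $\gamma_T\le\theta/4$. The pool contains $\pi_{c(\sigma_T)}$, so by (1) every team member earns at least $v^*-\theta/4-3\alpha$ against $\sigma_T$. By (5),
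$$\min_jX_T(j)\ge\langle\sigma_T,X_T\rangle-\theta M/8-2B\ge M(v^*-\theta).$$

Otherwise $\sum_{t<T}\gamma_t\ge4\theta M$. For $t<T$ we have $2\alpha+\eta/2\le\theta/8\le\gamma_t/2$. Thus (6) gives $\Phi_T\ge\Phi_0+2\theta M-B$. By (5), $\Phi_0\ge M(v^*-2\theta)-B-\theta M/8$. Hence
$$\min_jX_T(j)\ge\Phi_T-B\ge M(v^*-\theta/2).$$

The output has payoff vector $X_T/M$, so (4) completes the proof. ∎

### A.3 A Proof of Theorem 3.4

We keep the notation of A.2. Bounds (3)–(6) did not use the quality of $p$. For an integer $L\ge1$, put
$$Q_L=\sum_{s=0}^{T-L}\mathrm{KL}(\sigma_{s+L}\,\|\,\sigma_s).$$

**Step 1: $\mathbb EQ_L=O(\Lambda L)$.** For $t=s+L\le T$,
$$\mathrm{KL}(\sigma_t\|\sigma_s)=\eta(\Phi_t-\Phi_s)+\eta\langle\sigma_t,X_s-X_t\rangle+\eta\langle\sigma_t,N_s-N_t\rangle.$$
The teams at times $s$ and $t$ differ in at most $L$ slots. In each such slot, the old occupant is in the pool at time $t$ and the new occupant is in the team at time $t$. By (1) and the definition of $\gamma_t$,
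$$\langle\sigma_t,X_s-X_t\rangle\le L(\gamma_t+2\alpha).$$

For every $s\ge0$, use the frozen processes to define
$$W_s=\log\sum_j\sigma_s(j)\,e^{2\eta(N_s(j)-N_{s+L}(j))}.$$
The Gibbs variational inequality gives $2\eta\langle\sigma_t,N_s-N_t\rangle\le\mathrm{KL}(\sigma_t\|\sigma_s)+W_s$. Therefore
$$\mathrm{KL}(\sigma_t\|\sigma_s)\le2\eta(\Phi_t-\Phi_s)+2\eta L(\gamma_t+2\alpha)+W_s. \tag{7}$$

We sum the three terms over $0\le s\le T-L$.

- By (3) and (6), $\Phi$ increases by at most $6\theta M+2B$ over any interval. Telescoping within each residue class modulo $L$ bounds the first sum by $2\eta L(6\theta M+2B)$.
- By (3), the second sum is at most $12\eta L\theta M$.
- Hoeffding's lemma and Jensen's inequality give $\mathbb EW_s\le2\eta^2L$. Also $W_s=0$ for $s\ge T$, and $W_s\ge-4\eta B$ always. So the third sum is at most $\sum_{s<16M}W_s+4\eta BL$, whose expectation is at most $32\eta^2ML+4\eta L\,\mathbb EB$.

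Since $\mathbb EB\le\theta M$ and $\eta=\theta/16$, the total expectation is $O(\theta^2ML)=O(\Lambda L)$.

**Step 2: a maximal inequality.** Let $f_t=\sqrt{\sigma_t}$ coordinatewise for $t\le T$, and let $f_t=0$ for $t>T$. We have $\|\sqrt\sigma-\sqrt{\sigma'}\|_2^2\le\mathrm{KL}(\sigma\|\sigma')$ for any two distributions. Hence
$$\sum_{s\ge0}\|f_s-f_{s+L}\|_2^2\le Q_L+L.$$

Define the moving averages $F_L(t)=L^{-1}\sum_{i<L}f_{t+i}$. Let $h$ be the least integer with $2^h>16M$. Then
$$f_t=F_{2^h}(t)+\sum_{L=1,2,4,\dots,2^{h-1}}\big(F_L(t)-F_{2L}(t)\big).$$
By Cauchy–Schwarz, for every $t$ and $j$,
$$F_{2^h}(t)_j^2\le2^{-h}\sum_{s\ge0}f_s(j)^2,\qquad \big(F_L(t)-F_{2L}(t)\big)_j^2\le\frac1{4L}\sum_{s\ge0}\big(f_s(j)-f_{s+L}(j)\big)^2.$$
The right sides do not depend on $t$. Apply Cauchy–Schwarz to the $h+1$ terms of the decomposition, maximize over $t$, and sum over $j$:
$$\sum_j\max_{t\le T}\sigma_t(j)\le(h+1)\Big(1+\sum_{L=1,2,4,\dots,2^{h-1}}\frac{Q_L+L}{4L}\Big).$$
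By Step 1, the expectation is $O(h^2\Lambda)$. ∎

### A.4 A Proof of Theorem 3.5

Condition on tapes and coins that satisfy (1). The initial policy is a $1$-solution, and every stage returns a mixture of the $\pi_c$. There are $\lceil\log_2(1/\varepsilon)\rceil$ stages, each with $\theta>\varepsilon/2$. By Lemma 3.3, all of them succeed except with probability at most $\delta/2$. Together with Lemma 3.2, this proves correctness.

The values of $M$ sum to $O(\Lambda/\varepsilon^2)$. This bounds the number of learner calls, and shows that the fresh scenarios number $O(k\Lambda/\varepsilon^2)=O(n)$.

Since $\log M=O(\Lambda)$, Theorem 3.4 and (2) show that each stage reads $O(\Lambda^3n)$ tape entries in expectation. There are $O(\Lambda)$ stages. If (1) fails, at most $2kn$ entries are read in total, which adds at most $\delta n$ to the expectation. ∎

### A.5 A Proof of Lemma 3.6

Draw $z_1,\dots,z_N$ independently from $D$, and let $[z]$ denote the point mass at $z$. For a fixed set $W\subseteq\{1,\dots,N\}$, define
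$$D_W=\frac1N\sum_{i\in W}[z_i]+\Big(1-\frac{|W|}N\Big)D,\qquad \Gamma(W)=\mathbb E\,V(D_W).$$

Generate $m$ draws from $D_W$ as follows. Choose $m$ independent uniform indices in $\{1,\dots,N\}$. An index $i\in W$ produces $z_i$, and any other index produces a fresh draw from $D$. Let $\pi$ be the learner's output, and let $W'$ be the set of chosen indices that lie in $W$. Then $W'$ is independent of the $z_i$, and
$$\mathbb E|W'|\le|W|\,m/N\le|W|/2.$$

Given the indices, $\pi$ is independent of the points $z_i$ with $i\in W\setminus W'$. Replacing these points by $D$ therefore leaves its expected payoff unchanged. Hence
$$\Gamma(W)-r\ \le\ \mathbb E\,u(\pi,D_W)\ =\ \mathbb E\,u(\pi,D_{W'})\ \le\ \mathbb E\,\Gamma(W').$$
The first inequality is the learner's guarantee, and the last uses properness.

Iterate this $J$ times, starting from the full index set. Since $\Gamma(W)\le V(D)+|W|/N$, we get
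$$\mathbb EV(\hat D_N)\le V(D)+Jr+2^{-J}.$$
Take $J=\lceil\log_2(1/r)\rceil$. ∎

### A.6 A Proof of Theorem 3.7

Let the sample be $z_1,\dots,z_n$, with empirical distribution $\hat D$. Let $\omega$ consist of the resampled indices and the coins for one run of $A$, and let $\pi_\omega$ be its output. The learner's guarantee applies to $\hat D$. So for every sample,
$$\mathbb E_\omega u(\pi_\omega,\hat D)\ge V(\hat D)-r. \tag{8}$$

Call a random variable $G$ *small* if $\mathbb Ee^{\lambda G}\le e^{\lambda^2/(2n)}$ for all $\lambda\ge0$. A small variable exceeds $t$ with probability at most $e^{-nt^2/2}$. If $G_\omega$ is small for each fixed $\omega$, then $\mathbb E_\omega G_\omega$ is small by Jensen's inequality.

Consider
$$G_0=\mathbb E_\omega u(\pi_\omega,D)-u(p,D),\qquad G_1=V(D)-V(\hat D).$$
The variable $G_0$ is small by Hoeffding's lemma, applied to the $n$ runs given the sample. The variable $G_1$ has nonpositive mean and bounded differences $1/n$. By McDiarmid's bound, both $G_1$ and $2G_1$ are small.

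**(a)** Using only $\omega$, choose a set $U$ of $n/2$ indices that contains all the resampled ones. Let $\hat D_U$ and $\hat D_{U^c}$ be the empirical distributions of the two halves. By properness,
$$2u(\pi_\omega,\hat D)\le V(\hat D_U)+u(\pi_\omega,\hat D_{U^c}). \tag{9}$$

Put $g=r(\log_2(1/r)+2)$ and
$$G_{2,\omega}=V(\hat D_U)-V(D)-g,\qquad G_{3,\omega}=u(\pi_\omega,\hat D_{U^c})-u(\pi_\omega,D).$$
Fix $\omega$. The first variable has nonpositive mean by Lemma 3.6, so it is small by McDiarmid's bound. The second is small by Hoeffding's lemma, because $\pi_\omega$ depends only on points in $U$.

Combining (8) and (9) gives
$$V(D)-u(p,D)\le2r+g+G_0+2G_1+\mathbb E_\omega G_{2,\omega}+\mathbb E_\omega G_{3,\omega}.$$
A union bound over the four small variables proves (a).

**(b)** Let $I$ be the set of resampled indices. For fixed $\omega$, the variable
$$G_{4,\omega}=\frac1n\sum_{i\notin I}\big(u(\pi_\omega,z_i)-u(\pi_\omega,D)\big)$$
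is small. Also $u(\pi_\omega,\hat D)\le u(\pi_\omega,D)+m/n+G_{4,\omega}$. By (8),
$$V(D)-u(p,D)\le r+m/n+G_0+G_1+\mathbb E_\omega G_{4,\omega}.$$
A union bound proves (b). ∎

### A.7 A Proof of Theorem 3.8

We may increase $r$ to its stated upper bound. Set $t=\varepsilon/800$. If $n$ is at least a large constant times $k\Lambda/\varepsilon^2$, then
$$4e^{-nt^2/2}\le\delta(n+1)^{-3k}.$$

In case (a), also take $n\ge4m$ even. For small $c_0$ we have $r(\log_2(1/r)+4)\le\varepsilon/200$. In case (b), also take $n\ge400m/\varepsilon$ and $c_0\le1/400$.

In both cases the error in Theorem 3.7 is at most $\varepsilon/100$, so $\mathrm{Bag}_n(A)$ is reliable at size $n$. Apply Theorem 3.5. The number of calls to $A$ is $O(n\Lambda/\varepsilon^2)$. ∎

### A.8 A Proof of Theorem 4.2

Both lower bounds use the following vectors, whose indices we call *types*.

**Lemma A.1.** *For large even $k$ and $K=C_2k$, there are $\xi_1,\dots,\xi_K\in\{\pm1\}^k$ such that:*

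*(i) for every $w\in\mathbb R^k$, at least $K/4$ types satisfy $\langle w,\xi_i\rangle\ge0$;*

*(ii) every $x\in\mathbb R_{\ge0}^K$ with at most $c_1K$ nonzero entries satisfies $\min_j\sum_ix_i\xi_i(j)\le-\|x\|_1/(2\sqrt K)$.*

*Proof.* Let $\xi_i=(\zeta_i,-\zeta_i)$, with the $\zeta_i$ independent and uniform in $\{\pm1\}^{k/2}$.

Every closed homogeneous halfspace has probability at least $1/2$, and these halfspaces have VC dimension $O(k)$. The VC theorem gives (i) with probability at least $3/4$ when the integer $C_2$ is large.

For fixed $C_2$ and small $c_1$, the restricted isometry theorem [21] says that with probability $1-e^{-\Omega(k)}$, every $c_1K$-sparse $x$ satisfies $\|\sum_ix_i\zeta_i\|_2\ge\frac12\sqrt{k/2}\,\|x\|_2$. Some coordinate then has absolute value at least $\|x\|_2/2\ge\|x\|_1/(2\sqrt K)$. It appears with both signs in $\sum_ix_i\xi_i$, which gives (ii). ∎

In both lower bounds we show that, on a random instance, any algorithm limited to $n$ samples succeeds with probability at most $1/4$. By Markov's inequality, success probability $1/2$ then requires at least $n/4$ expected samples on some instance.

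**The games.** Policies are pairs $(i,a)$ of a type $i$ and a number $a\in\{1,\dots,m\}$. Each type has a hidden number $a_i$, chosen independently and uniformly. Against opponent $j$, policy $(i,a)$ earns $\frac12+\frac14\xi_i(j)$ if $a=a_i$, and zero otherwise. By (i), $v^*\ge1/2$.

To respond to $\sigma$, choose the type that maximizes $\langle\sigma,\xi_i\rangle$ and try its $m$ policies. A nonzero payoff identifies an exact best response.

**The lower bound.** Set $\varepsilon=1/(16\sqrt K)$ and $n=\lfloor c_1Km/32\rfloor$. Call a type *open* once $a_i$ has been found or more than half of its policies have been tried. A trial in an unopened type succeeds with probability at most $2/m$. At most $2n/m$ types are more than half tried. So the expected number of open types is at most $4n/m$, and with probability at least $7/8$ there are at most $c_1K$ of them.

The output's expected weight on correct policies of unopened types is at most $2/m$. For $m\ge k$ and $k$ large, this weight is below $\varepsilon$ with probability at least $7/8$.

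When both events hold, (ii) gives an opponent against which the output earns less than $\frac12-\frac1{8\sqrt K}+\varepsilon\le v^*-\varepsilon$. ∎

### A.9 A Proof of Theorem 4.3

**The game.** Take the vectors of Lemma A.1. Let $\kappa=1/K$ and $\varepsilon=\kappa/2$, and let $q\in[K^5,2K^5]$ be prime. Assign a distinct direction in the plane $P=\mathbb F_q^2$ to each type. Let $\mathcal L$ be a finite label set, whose size is chosen at the end.

A scenario is $(j,v,\ell,R)$, with $j\in\{1,\dots,k\}$, $v\in P$, $\ell\in\mathcal L$ and $R\subseteq P\times\mathcal L$. It is *consistent* with a labeling $y:P\to\mathcal L$ if $\ell=y(v)$ and $R$ contains the graph of $y$. The set $\Pi^+$ has three kinds of policies.

- A *labeling* $y$ earns $\frac12+\kappa$ on consistent scenarios, and zero otherwise. The labelings form $\Pi$.
- A *lookup* is a set $W\subseteq P$ with $|W|\le q$. It earns $1$ if $v\in W$, and $\frac12$ otherwise.
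- A *token* of type $i$ consists of six distinct points on a line of direction $i$, each with a label. It earns $\frac12+\kappa+\frac14\xi_i(j)$ if $R$ contains all six labeled points, and zero otherwise.

**The learner.** Draw $O(K^4\log K)$ scenarios, which is fewer than $q$ for large $K$. The candidates are the lookup of all observed points and all tokens formed from observed pairs $(v,\ell)$. There are $\mathrm{poly}(K)$ candidates. A further $O(\varepsilon^{-4}\log K)=O(K^4\log K)$ scenarios select one within $\varepsilon^2/3$ of the best, except with probability $\varepsilon^2/3$. It remains to show, for every $D$, that some candidate earns at least $V(D)$ with probability at least $1-\varepsilon^2/3$.

Let $y$ be an optimal labeling, and let $\rho$ be the probability that a scenario is consistent with it. Then $V(D)=\rho(\frac12+\kappa)$. If $\rho<1/2$, every lookup suffices. Otherwise let $\mu$ and $w$ be the laws of $v$ and $j$ conditional on consistency. Call a type *good* if $\langle w,\xi_i\rangle\ge0$. Either of the following earns at least $V(D)$:

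- a lookup $W$ with $\mu(W)\ge2\kappa$;
- a token of a good type, labeled according to $y$.

Put $a=1/(48q)$, $s=16/K$ and $\lambda=s/a=\Theta(K^4)$. Consider $\mathrm{Poisson}(\lambda)$ consistent draws. Each point $v$ is then seen independently, with probability $1-e^{-\lambda\mu(v)}$. Call $v$ *heavy* if $\mu(v)\ge a$, and *light* otherwise.

*Case 1: heavy points have mass at least $1/2$.* Each heavy point is seen with probability at least $s/2$. The $\mu$-mass of the seen points has mean at least $s/4=4\kappa$. Its variance is at most $\sum_v\mu(v)^2e^{-\lambda\mu(v)}\le1/\lambda$. By Chebyshev's inequality, this mass is at least $2\kappa$ with probability $1-o(1)$.

*Case 2: light points have mass more than $1/2$.* Fix a good direction. On each of its $q$ lines, pack the light points greedily into blocks of mass in $[a,2a)$, and arrange the blocks in groups of six. Less than $11a$ is left over on each line, so the groups cover mass at least $1/4$. Each group has mass below $12a$, so there are at least $q$ groups. Each block is hit with probability between $s/2$ and $2s$.

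Let $H$ count the groups, over all good directions, whose six blocks are all hit. By (i),
$$\mathbb EH\ge(K/4)\,q\,(s/2)^6\ge2^{16}.$$
The events for disjoint groups are independent. Two distinct groups that intersect lie on different lines, so they share exactly one point $v$. Splitting on whether $v$ is seen bounds their covariance by $\lambda\mu(v)(2s)^{10}$. Each point lies in at most $K$ groups. Thus
$$\operatorname{Var}H\le\mathbb EH+K^2\lambda(2s)^{10}=\mathbb EH+o(1).$$
So $H>0$ with probability at least $3/4$, and this yields a token of a good type.

In both cases success is preserved when draws are added. With probability $1-o(1)$, a batch of $\lceil8\lambda\rceil$ scenarios from $D$ contains at least $2\lambda$ consistent ones, and a $\mathrm{Poisson}(\lambda)$ variable is at most $2\lambda$. Each batch therefore succeeds with probability at least $1/2$. Taking $O(\log K)$ batches proves part 1.

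**The lower bound.** Choose $y$ uniformly at random. Opponent $j$ produces $(j,v,y(v),R)$, where $v$ is uniform. The set $R$ contains the graph of $y$, and contains every other pair independently with probability $1/2$. Then $v^*=\frac12+\kappa$.

Allow $n=\lfloor(c_1q^5/8)^{1/6}\rfloor=\Theta(k^{25/6})$ draws. The observed points are independent and uniform, whichever opponents are chosen. Call a type *exposed* if six distinct observed points lie on a line of its direction. Each type is exposed with probability at most $n^6/q^5\le c_1/8$. So with probability at least $7/8$, at most $c_1K$ types are exposed.

Given the observations, the label of an unobserved point $v$ is uniform among the labels $\ell$ for which $(v,\ell)$ lies in all $n$ observed sets $R$. The number of such labels is distributed as $1+\mathrm{Bin}(|\mathcal L|-1,2^{-n})$. Call a labeling or a token *lucky* if it gives some unobserved point its true label. As $|\mathcal L|\to\infty$, the expected output weight on lucky policies tends to zero, uniformly over algorithms. Fix $\mathcal L$ so large that this weight is at most $\varepsilon/4$ with probability at least $7/8$.

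Assume both events, and consider the policies that are not lucky.

- Every such labeling has a wrong label, because $n<q^2$. A labeling or token with a wrong label is rejected by $R$ with probability at least $1/2$, so it earns at most $1/2$ against every opponent.
- A lookup earns at most $\frac12+\frac1{2q}$ against every opponent.
- The remaining tokens have true labels on observed points, so their types are exposed. By (ii), against some opponent their weighted average payoff is at most $\frac12+\kappa-\frac1{8\sqrt K}\le\frac12$.

Against that opponent the output earns at most
$$\frac12+\frac1{2q}+\frac\varepsilon4<\frac12+\varepsilon=v^*-\varepsilon.$$
The algorithm therefore succeeds with probability at most $1/4$, which proves part 2. ∎
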